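\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\A}{\bar{\mathcal{A}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\title{Short Proofs of the Feasibility and Reformulation Theorems for Minimal Input Structural Modification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joseph, Moothedath, and Lin ask for the fewest changes to a zero/nonzero/arbitrary input pattern that make a system strongly structurally controllable. They bound the number of inputs needed for feasibility by zero forcing numbers, and they show that a feasible instance is equivalent to a penalized problem on a restricted set of patterns. We prove both theorems in their original generality from one observation: once the rows are suitably ordered, only the last entry other than $0$ in each column matters. The proofs take a few lines each and use no linear algebra and no cited result. The same observation gives an exact, though not efficient, feasibility criterion. For completeness, we also derive the limiting success probability of their Markov chain algorithm for feasible instances, at a fixed temperature and with an integer penalty weight.
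\end{abstract}

\begin{IEEEkeywords}
Strong structural controllability, pattern matrices, zero forcing, input design
\end{IEEEkeywords}

\section{Introduction}
The wiring of a network is often better known than the strengths of its links. A structured system records this partial knowledge by marking each entry of the system matrices as zero, nonzero, or arbitrary. Strong structural controllability asks that every system consistent with the marks be controllable~\cite{mayeda,jia}. When it fails, one may try to restore it by rewiring as few input links as possible.

For zero/nonzero patterns, this property has been characterized by triangular forms~\cite{reinschke} and, with dedicated inputs, by constrained matchings~\cite{chapman} and zero forcing sets~\cite{trefois}. Jia et al.~\cite{jia} gave a coloring test that also admits arbitrary entries. Joseph, Moothedath, and Lin~\cite{jml} used that test to pose the rewiring problem. Their main result has two parts: conditions for feasibility~\cite[Theorem~3]{jml} and an equivalent penalized problem~\cite[Theorem~4]{jml}, on which their algorithms operate.

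The proofs in~\cite{jml}, the only ones we know of, treat the two parts by different means. The first compares runs of the coloring algorithm on different matrices. The second passes from colorings to real matrices and back, and so depends on both directions of the test in~\cite{jia}. We replace both devices by a single condition on an ordering of the rows. Describing zero forcing by orderings is a known idea. It appears in the triangle number formula~\cite{barioli}, in \cite[Theorem~5.4]{trefois} and \cite[Theorem~2.3]{deaett}, and in Grundy domination~\cite{bresar}; the related triangular form is discussed in~\cite{reinschke,jia}. We prove the version we need and claim only its use in this problem. The paper proceeds in three steps.
\begin{itemize}
\item Section~\ref{sec:prelim} expresses the coloring test through the \emph{pivots} of columns (Lemma~\ref{lem:pivot}).
\item Section~\ref{sec:problem} deduces the feasibility bounds (Theorem~\ref{thm:feas}) and, for feasible instances, the reformulation (Theorem~\ref{thm:equiv}). As a by-product, Proposition~\ref{prop:exact} identifies the exact number of inputs needed.
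\item Section~\ref{sec:algo} recovers the fixed-temperature guarantee for the randomized algorithm of~\cite{jml}. This step is standard, and we claim no simplification of it.
\end{itemize}
The complete proof of the two main theorems consists of Appendices~\ref{app:pivot}--\ref{app:equiv}.

\section{Notation and Preliminaries}\label{sec:prelim}
Let $n,m\geq1$ and $[n]=\{1,\ldots,n\}$. A \emph{pattern} is a matrix with entries in $\{0,*,?\}$. A real matrix of the same size realizes it if it is zero at each $0$ and nonzero at each $*$. A pair of patterns $(\mathcal{A},\B)$, of sizes $n\times n$ and $n\times m$, is \emph{strongly structurally controllable} if all its realizations are controllable. We obtain $\Q(\mathcal{A})$ from $\mathcal{A}$ by turning each diagonal $0$ into $*$ and every other diagonal entry into $?$.

The \emph{color change rule} for a pattern $\M$ with $n$ rows acts on a set $W\subseteq[n]$ of white rows. Column $j$ \emph{forces} $i\in W$ if $\M_{ij}=*$ and $\M_{kj}=0$ for all $k\in W\setminus\{i\}$. Each round deletes all forced rows from $W$, and the rule stops when no row is forced. We write $W(\M)$ for the final set when the rule starts from $[n]$.

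\begin{defn}
A set $V\subseteq[n]$ is a \emph{zero forcing set} of $\M$ if the rule, started from $[n]\setminus V$, ends with no white row. The least size of such a set is $Z(\M)$.
\end{defn}

The following test explains the meaning of the constraint in Section~\ref{sec:problem}. None of our proofs uses it.

\begin{theorem}[\cite{jia}]\label{thm:jia}
The pair $(\mathcal{A},\B)$ is strongly structurally controllable exactly when $W([\mathcal{A}\;\;\B])$ and $W([\Q(\mathcal{A})\;\;\B])$ are both empty.
\end{theorem}

We work instead with the following notion.

\begin{defn}\label{def:pivot}
Fix a linear order $\pi$ on $[n]$. Row $i$ is the \emph{pivot} of a column if the column has $*$ in row $i$ and $0$ in every later row. The set of pivots of the columns of $\M$ is $L_\pi(\M)$.
\end{defn}

A column has at most one pivot. In the natural order, for example, $(?,*,0)^{\mathsf T}$ has pivot $2$, whereas $(*,?,0)^{\mathsf T}$ has none.

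\begin{lemma}\label{lem:pivot}
Let $\M$ and $\B$ be patterns with $n$ rows. A set $V\subseteq[n]$ is a zero forcing set of $\M$ if and only if
\begin{equation}\label{eq:zf}
L_\pi(\M)\cup V=[n]\quad\text{for some order }\pi.
\end{equation}
In particular, $W([\M\;\;\B])=\emptyset$ if and only if
\begin{equation}\label{eq:cover}
L_\pi(\M)\cup L_\pi(\B)=[n]\quad\text{for some order }\pi.
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:pivot}.
\end{proof}

Thus the pivots of an input pattern play the role of a zero forcing set. We now apply this to the modification problem.

\section{Minimal Structural Modification Problem}\label{sec:problem}
Fix any patterns $\A\in\{0,*,?\}^{n\times n}$ and $\bar\B\in\{0,*,?\}^{n\times m}$. Let $\dist(\B,\bar\B)$ count the entries in which $\B$ and $\bar\B$ differ, and put
\[
w(\B)=|W([\A\;\;\B])|+|W([\Q(\A)\;\;\B])|.
\]
The problem posed in~\cite{jml} is
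\begin{equation}\label{eq:problem}
\min_{\B\in\{0,*,?\}^{n\times m}}\dist(\B,\bar\B)\quad\text{subject to}\quad w(\B)=0.
\end{equation}
By Lemma~\ref{lem:pivot}, $\B$ is feasible exactly when \eqref{eq:cover} holds for both $\M=\A$ and $\M=\Q(\A)$. The two orders may differ.

The first theorem bounds the number of inputs needed for a feasible pattern to exist.

\begin{theorem}[{\cite[Theorem~3]{jml}}]\label{thm:feas}
If \eqref{eq:problem} is feasible, then
\[
m\geq\max\{Z(\A),Z(\Q(\A))\}.
\]
Conversely, let $Z^{\mathrm{joint}}$ be the least size of a set that is zero forcing for both $\A$ and $\Q(\A)$. If $m\geq Z^{\mathrm{joint}}$, then \eqref{eq:problem} is feasible.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:feas}.
\end{proof}

The second theorem moves the constraint into the cost and discards the patterns that introduce a new $?$.

\begin{theorem}[{\cite[Theorem~4]{jml}}]\label{thm:equiv}
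Let $\epsilon>nm$, and define
\begin{align*}
\mathbb{B}&=\{\B\in\{0,*,?\}^{n\times m}:\ \B_{ij}={?}\text{ only if }\bar\B_{ij}={?}\},\\
c(\B)&=\dist(\B,\bar\B)+\epsilon\,w(\B).
\end{align*}
If \eqref{eq:problem} is feasible, then it has the same minimizers and the same optimal value as $\min_{\B\in\mathbb{B}}c(\B)$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:equiv}.
\end{proof}

From~\cite{jml} we keep the count of one row per input column, the dedicated inputs, the penalty estimate, and the idea of resetting a new $?$. Pivots remove the work of showing that these steps respect the coloring test. For Theorem~\ref{thm:feas}, each half of the original argument compares a run on $[\M\;\;\B]$ with a run on $\M$ in which rows are deleted at different times. It tacitly uses the fact that this timing does not affect the outcome. Here both halves are the substitution $V=L_\pi(\B)$, which turns \eqref{eq:zf} into \eqref{eq:cover}. For Theorem~\ref{thm:equiv}, the original argument resets a $?$ by decomposing a class of real matrices and applying Theorem~\ref{thm:jia} in both directions. Here it suffices that $?$ does not occur in Definition~\ref{def:pivot}.

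Examples in~\cite{jml} show that neither bound in Theorem~\ref{thm:feas} is always the exact threshold. Pivots account for the gap, since one column can have different pivots in two orders. For orders $\pi$ and $\sigma$, put
\[
U_\pi=[n]\setminus L_\pi(\A),\qquad U'_\sigma=[n]\setminus L_\sigma(\Q(\A)).
\]
Form a bipartite graph on disjoint copies of these sets, joining $u\in U_\pi$ to $v\in U'_\sigma$ when $v\leq_\pi u$ and $u\leq_\sigma v$. Let $\nu_{\pi,\sigma}$ be the size of its largest matching.

\begin{prop}\label{prop:exact}
Problem \eqref{eq:problem} is feasible if and only if
\begin{equation}\label{eq:exact}
m\geq\min_{\pi,\sigma}\big(|U_\pi|+|U'_\sigma|-\nu_{\pi,\sigma}\big).
\end{equation}
In that case, some feasible pattern has no $?$ and at most two $*$ entries in each column.
\end{prop}
\begin{proof}
Given in Appendix~\ref{app:exact}.
\end{proof}

For instance, take $\A=\operatorname{diag}(0,*,*)$ from~\cite{jml}. Then $U_\pi=\{1\}$ and $U'_\sigma=\{2,3\}$ for all orders, so $Z^{\mathrm{joint}}=3$. Orders with $2<_\pi1$ and $1<_\sigma2$ give $\nu_{\pi,\sigma}=1$, so two inputs suffice. Since \eqref{eq:exact} ranges over all pairs of orders, it is not an efficient test.

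\section{Randomized Modification Algorithm}\label{sec:algo}
Following~\cite{yashashwi}, the randomized algorithm of~\cite{jml} runs a Metropolis chain~\cite{metropolis} on $\mathbb{B}$, with $\epsilon=nm+1$. Two patterns in $\mathbb{B}$ are \emph{neighbors} if they differ in exactly one entry. At temperature $T>0$, the chain proposes a uniformly random neighbor $\B'$ of its state $\B$. It moves there with probability $\min\{1,e^{(c(\B)-c(\B'))/T}\}$ and otherwise stays at $\B$. Theorem~\ref{thm:equiv} turns the usual analysis of such a chain into a guarantee for \eqref{eq:problem}.

\begin{prop}[{\cite[Theorem~5 and Proposition~2]{jml}}]\label{prop:mcmc}
Fix $T>0$ and $\epsilon>nm$. From any initial state, the law of the chain converges to $p_T(\B)\propto e^{-c(\B)/T}$, its unique stationary distribution.

Suppose also that $\epsilon$ is an integer and that \eqref{eq:problem} is feasible, with $N$ minimizers. Then $r=|\mathbb{B}|/N-1$ is positive, and the limiting probability of being at a minimizer is at least
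\begin{equation}\label{eq:prob}
\big(1+re^{-1/T}\big)^{-1}>N/|\mathbb{B}|.
\end{equation}
For $0<\delta<1$, this probability exceeds $1-\delta$ whenever $1/T>\log(1/\delta-1)+\log r$.
\end{prop}
\begin{proof}
Given in Appendix~\ref{app:mcmc}.
\end{proof}

As in~\cite{jml}, the statement concerns the limit and does not bound the number of steps.

\section{Conclusion}
The feasibility bounds and the reformulation of feasible instances in~\cite{jml} reduce to three facts about pivots. A column has at most one. A column consisting of one $*$ and zeros has the same pivot in every order. Overwriting a $?$ never destroys a pivot. It would be useful to find classes of state patterns for which the exact threshold \eqref{eq:exact} can be computed efficiently.

\appendices

\section{Proof of Lemma~\ref{lem:pivot}}\label{app:pivot}
Suppose that $V$ is zero forcing. Let $\pi$ list $V$ first and then the other rows by their round of deletion, with ties broken arbitrarily. When a column forces row $i$, all later rows are white at the start of that round. The column is therefore $0$ on them, so $i$ is its pivot and \eqref{eq:zf} holds.

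Conversely, assume \eqref{eq:zf} and start from $[n]\setminus V$. While white rows remain, the first of them in the order $\pi$ lies outside $V$, so it is the pivot of some column. That column forces it, because all other white rows come later. Hence the rule stops only when no white row is left.

Finally, \eqref{eq:cover} is the case $V=\emptyset$ for the pattern $[\M\;\;\B]$, whose pivot set is $L_\pi(\M)\cup L_\pi(\B)$. \qed

\section{Proof of Theorem~\ref{thm:feas}}\label{app:feas}
Let $\M$ be either $\A$ or $\Q(\A)$. If $\B$ is feasible, take $\pi$ from \eqref{eq:cover}. Then $V=L_\pi(\B)$ satisfies \eqref{eq:zf}, so $Z(\M)\leq|L_\pi(\B)|\leq m$.

Conversely, let $V=\{v_1,\ldots,v_k\}$ be a common zero forcing set with $k\leq m$. Set $\B_{v_jj}=*$ for $j\leq k$, and set all other entries to $0$. Then $L_\pi(\B)=V$ for every $\pi$, so \eqref{eq:zf} gives \eqref{eq:cover} for both choices of $\M$. \qed

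\section{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}
Overwriting a $?$ destroys no pivot, so by \eqref{eq:cover} it preserves feasibility. Hence every minimizer $\B$ of \eqref{eq:problem} lies in $\mathbb{B}$: an entry $\B_{ij}={?}\neq\bar\B_{ij}$ could be reset to $\bar\B_{ij}$, lowering the distance.

Let $d$ be the optimal value of \eqref{eq:problem}. A feasible $\B$ has $c(\B)=\dist(\B,\bar\B)\geq d$, and an infeasible one has $c(\B)\geq\epsilon>nm\geq d$. So $c\geq d$, with equality exactly at the minimizers of \eqref{eq:problem}, all of which lie in $\mathbb{B}$. \qed

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}
By \eqref{eq:cover}, $\B$ is feasible exactly when $U_\pi\subseteq L_\pi(\B)$ and $U'_\sigma\subseteq L_\sigma(\B)$ for some $\pi,\sigma$. Given such a $\B$, choose a column with $\pi$-pivot $u$ for each $u\in U_\pi$, and a column with $\sigma$-pivot $v$ for each $v\in U'_\sigma$. No column is chosen twice on the same side. A column chosen for both $u$ and $v$ has $*$ in both rows, so $v\leq_\pi u$ and $u\leq_\sigma v$. The columns chosen twice thus define a matching, and $m\geq|U_\pi|+|U'_\sigma|-\nu_{\pi,\sigma}$.

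Conversely, assume \eqref{eq:exact}, and take minimizing orders and a largest matching. For each matched pair $(u,v)$, use a column with $*$ in rows $u$ and $v$ and $0$ elsewhere. Its $\pi$-pivot is $u$ and its $\sigma$-pivot is $v$. For each unmatched vertex, use a column with $*$ in that row and $0$ elsewhere. These $|U_\pi|+|U'_\sigma|-\nu_{\pi,\sigma}\leq m$ columns, padded with zero columns, form a feasible pattern of the stated kind. \qed

\section{Proof of Proposition~\ref{prop:mcmc}}\label{app:mcmc}
We use the convergence theorem for finite Markov chains~\cite{levin}: an irreducible aperiodic chain has a unique stationary distribution, and its law converges to it from every initial state.

All states have the same number $s$ of neighbors. For neighbors $\B$ and $\B'$, the transition probabilities $P_T$ satisfy
\[
p_T(\B)P_T(\B,\B')=\min\{p_T(\B),p_T(\B')\}/s.
\]
This expression is symmetric, so $p_T$ is stationary. Single-entry changes connect $\mathbb{B}$, so the chain is irreducible. The cost of $\bar\B$ lies in $\epsilon\mathbb{Z}$ and that of any neighbor lies in $1+\epsilon\mathbb{Z}$. These costs differ because $\epsilon>1$. The uphill move between the two states is rejected with positive probability, so the chain is aperiodic. This proves the first assertion.

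Under the additional assumptions, Theorem~\ref{thm:equiv} shows that the $N$ minimizers of \eqref{eq:problem} are the states of least cost. Since $c$ is not constant, $r>0$. Since $c$ is integer valued, each of the other $rN$ states costs at least one more. Their total probability is therefore at most $re^{-1/T}$ times that of the minimizers, which gives \eqref{eq:prob}. The condition on $T$ is equivalent to $re^{-1/T}<\delta/(1-\delta)$, and the last assertion follows. \qed

\begin{thebibliography}{99}

\bibitem{mayeda}
H. Mayeda and T. Yamada, ``Strong structural controllability,'' \emph{SIAM J. Control Optim.}, vol.~17, no.~1, pp.~123--138, 1979.

\bibitem{jia}
J. Jia, H. J. van Waarde, H. L. Trentelman, and M. K. Camlibel, ``A unifying framework for strong structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~1, pp.~391--398, 2021. arXiv:1903.03353.

\bibitem{reinschke}
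K. Reinschke, F. Svaricek, and H.-D. Wend, ``On strong structural controllability of linear systems,'' in \emph{Proc. IEEE Conf. Decis. Control}, 1992, pp.~203--208.

\bibitem{chapman}
A. Chapman and M. Mesbahi, ``On strong structural controllability of networked systems: A constrained matching approach,'' in \emph{Proc. Amer. Control Conf.}, 2013, pp.~6126--6131.

\bibitem{trefois}
M. Trefois and J.-C. Delvenne, ``Zero forcing number, constrained matchings and strong structural controllability,'' \emph{Linear Algebra Appl.}, vol.~484, pp.~199--218, 2015. arXiv:1405.6222.

\bibitem{jml}
G. Joseph, S. Moothedath, and J. Lin, ``Minimal input structural modifications for strongly structural controllability,'' arXiv:2311.05653, 2023.

\bibitem{barioli}
F. Barioli, S. M. Fallat, H. T. Hall, D. Hershkowitz, L. Hogben, H. van der Holst, and B. Shader, ``On the minimum rank of not necessarily symmetric matrices: A preliminary study,'' \emph{Electron. J. Linear Algebra}, vol.~18, pp.~126--145, 2009.

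\bibitem{deaett}
L. Deaett and D. Young, ``Relationships between minimum rank problem parameters for cobipartite graphs,'' arXiv:2504.02977, 2025.

\bibitem{bresar}
B. Bre\v{s}ar, Cs. Bujt\'as, T. Gologranc, S. Klav\v{z}ar, G. Ko\v{s}mrlj, B. Patk\'os, Zs. Tuza, and M. Vizer, ``Grundy dominating sequences and zero forcing sets,'' arXiv:1702.00828, 2017.

\bibitem{yashashwi}
K. Yashashwi, S. Moothedath, and P. Chaporkar, ``Minimizing inputs for strong structural controllability,'' in \emph{Proc. Amer. Control Conf.}, 2019, pp.~2048--2053. arXiv:1810.07220.

\bibitem{metropolis}
N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller, ``Equation of state calculations by fast computing machines,'' \emph{J. Chem. Phys.}, vol.~21, no.~6, pp.~1087--1092, 1953.

\bibitem{levin}
D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. Providence, RI: Amer. Math. Soc., 2017.

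\end{thebibliography}
\end{document}
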